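\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\Herm}{\mathcal H}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\nuc}[1]{\|#1\|_*}
\newcommand{\sch}[1]{\|#1\|_{S_p}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the PhaseLift bound for CDP]
{A Short Proof of the Recovery Bound for PhaseLift from Coded Diffraction Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

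\begin{abstract}
Huang, Wen and Zhang proved that PhaseLift recovers a signal $x_0\in\C^n$
from $L\gtrsim\log^2n$ coded diffraction patterns with error
$O(\norm{x_0}(\tau\log n/\sqrt{nL})^{1/2})$, where $\tau$ bounds the norm
of an adversarial noise vector. Their proof and the later analyses of
PhaseLift in this model rest on a dual certificate built by the golfing
scheme. We give a short proof that needs no certificate, no injectivity
estimate on the tangent space, no truncation and no matrix concentration.
We reveal the masks one at a time and follow the worst error direction.
The only tools are the scalar Azuma--Hoeffding inequality and the uniform
convexity of Schatten norms. The proof also removes the factor $\log n$
from the error, and a variant of it works with $O(\log n)$ masks.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}
Fix $n\ge2$ and an unknown signal $x_0\in\C^n$. A \emph{coded diffraction
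pattern} (CDP) records the Fourier intensities of $x_0$ after entrywise
multiplication by a mask. Let $d_1,\dots,d_L\in\C^n$ be the masks, put
$D_l=\operatorname{diag}(d_l)$, and let $f_1^*,\dots,f_n^*$ be the rows of
the unnormalized discrete Fourier matrix. With $a_{k,l}=D_lf_k$, the data are
\[
y_{k,l}=|a_{k,l}^*x_0|^2+w_{k,l},\qquad 1\le k\le n,\quad 1\le l\le L,
\]
where $w\in\R^{nL}$ is noise. Thus $y=\A(X_0)+w$, where $X_0=x_0x_0^*$ and
$\A(Z)=(a_{k,l}^*Za_{k,l})_{k,l}$. Given $\tau\ge\norm w$, \emph{PhaseLift}
estimates $X_0$ by solving
\begin{equation}\label{eq:program}
\min_{X\succeq0}\ \tr(X)\qquad\text{subject to}\qquad\norm{\A(X)-y}\le\tau .
\end{equation}
This paper answers the following question:

\emph{Can the error of \eqref{eq:program} be bounded directly, without
constructing a dual certificate?}

\subsection{Motivation}
Soltanolkotabi \cite{Sol} conjectured that for random masks the error of
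PhaseLift is of order $\tau/\sqrt{nL}$. The main theorem of Huang, Wen and
Zhang \cite[Theorem 1.2]{HWZ} is a step in this direction. It states that,
with high probability when $L\gtrsim\log^2n$, a solution $\hat X$ of
\eqref{eq:program} obeys
\begin{equation}\label{eq:HWZ}
\fro{\hat X-X_0}\le\norm{x_0}\min\biggl\{2\norm{x_0},\
C\sqrt{\frac{\tau\log n}{\sqrt{nL}}}\biggr\}.
\end{equation}

The proof in \cite{HWZ} imports the two main technical results of Gross,
Krahmer and Kueng \cite[Propositions 8 and 18]{GKK}. One is the injectivity
of $\A$ on the tangent space at $X_0$. The other is an approximate dual
certificate, whose construction involves truncated measurement operators,
estimates of their bias and variance, matrix and vector Bernstein
inequalities, and a schedule of batches of masks. The argument in \cite{HWZ}
then reopens this construction to bound its coefficients, corrects the
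certificate to an exact one, and concludes with a descent cone analysis
inspired by \cite{KKS}. Our aim is to replace this whole chain.

\subsection{Related work}

\subsubsection{PhaseLift with Gaussian measurements}
The first guarantees for PhaseLift are due to Cand\`es, Strohmer and
Voroninski \cite{CSV}. Cand\`es and Li \cite{CL} showed that $O(n)$ Gaussian
measurements give an error proportional to the average noise. These proofs
use the independence of the measurement vectors, which fails within a
diffraction pattern.

\subsubsection{PhaseLift with coded diffraction patterns}
Exact recovery was proved with $O(\log^4n)$ masks by Cand\`es, Li and
Soltanolkotabi \cite{CLS}, with $O(\log^2n)$ masks in \cite{GKK}, and
recently with the optimal $O(\log n)$ masks by Huang and Li \cite{HL}. For
$L\asymp\log n$, Cai, Jin, Wu and Xia \cite{CJWX} obtained the error bound
$O(\tau\log^2(2n)/\sqrt{nL})$, which is better than both \eqref{eq:HWZ} and
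our bound when the noise is small. All four papers combine tangent space
injectivity with a version of the golfing scheme of Gross \cite{Gross}, and
\cite{CJWX} also needs a bound for suprema of chaos processes.

\subsubsection{Sources of the method}
Like golfing, our proof tests fresh masks against a matrix determined by the
earlier ones. Its pattern, however, comes from online learning. Comparing
consecutive optimizers is the follow-the-leader analysis of Kalai and Vempala
\cite{KV}, and the stability of these optimizers on curved sets is exploited
in \cite{HLGS}. The martingale step is the online-to-batch argument of
\cite{CCG}. Schatten norms with exponent near $1$ and the von Neumann entropy
are standard substitutes for the nuclear norm in that field \cite{KST}.
Uniform convexity was also applied to random sampling of orthonormal systems,
through chaining, in \cite{GMPT}. What we add is a way to run this pattern on
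a cone, so that it yields exact and stable recovery.

\subsection{Our contributions}
We use the same mask model as \cite{HWZ}.

\begin{assumption}\label{as:mask}
The $nL$ entries of the masks are independent and distributed as a complex
random variable $d$. The variables $d$ and $-d$ have the same law, and
\[
|d|\le M,\qquad \E|d|^2=\nu>0,\qquad \E d^2=0,\qquad \E|d|^4=2\nu^2 .
\]
\end{assumption}

\begin{theorem}\label{th:main}
Under Assumption \ref{as:mask} there are constants $C_0,C$, depending only
on $M$ and $\nu$, with the following property. Let $x_0\in\C^n$, $\omega\ge1$
and $L\ge C_0(\log^2n+\omega)$. With probability at least $1-e^{-\omega}$,
for all $w$ and $\tau$ with $\norm w\le\tau$, every solution $\hat X$ of
\eqref{eq:program} with $y=\A(X_0)+w$ obeys
\begin{equation}\label{eq:main}
\fro{\hat X-X_0}\le\norm{x_0}\min\biggl\{\sqrt2\,\norm{x_0},\
C\sqrt{\frac{\tau}{\sqrt{nL}}}\biggr\}.
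\end{equation}
In particular, \eqref{eq:HWZ} holds.
\end{theorem}

\begin{remark}
The statement of \cite[Theorem 1.2]{HWZ} omits $\omega$ from the condition on
$L$, but its proof requires $L\ge C_0\omega\log^2n$ through
\cite[Lemma 3.1]{HWZ}. Our condition is weaker than that one. Equivalently,
as soon as $L\gtrsim\log^2n$ our failure probability is at most $e^{-cL}$,
with $c=c(M,\nu)>0$. This is optimal up to $c$, so $\omega$ cannot be
omitted. Indeed, let $d$ be $0$ with probability $1/2$ and uniform on
$\{\pm\sqrt2,\pm i\sqrt2\}$ otherwise, and take $x_0=e_1$, $\tau=0$. With
probability $2^{-L}$ we have $y=0$, and hence $\hat X=0$.
\end{remark}

The next result is not needed for Theorem \ref{th:main}. It shows that the
method also reaches the optimal number of masks, first attained in \cite{HL}.

\begin{theorem}\label{th:log}
Theorem \ref{th:main} remains true, with a larger $C_0$, under the condition
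$L\ge C_0(\log n+\omega)$.
\end{theorem}

\subsection{Notations}
The Hermitian $n\times n$ matrices form a real vector space $\Herm$ of
dimension $n^2$, with inner product $\ip{Y,Z}=\tr(YZ)$. The Schatten norm
$\sch Z$ is the $\ell_p$ norm of the singular values of $Z$. The cases $p=1$
and $p=2$ are the nuclear norm $\nuc Z$ and the Frobenius norm $\fro Z$.
Logarithms are natural unless a base is shown.

\subsection{Organization}
Section \ref{sec:prelim} proves two elementary lemmas and states the two
classical inequalities that we use. Section \ref{sec:proof} proves the key
lemma and then the theorems. Section \ref{sec:disc} comments on the scope of
the argument.

\section{Preliminaries}\label{sec:prelim}
If $x_0=0$, then $0$ is feasible and $\hat X=0$. Otherwise we may divide
$X_0,\hat X,y,w,\tau$ by $\norm{x_0}^2$. So we assume $\norm{x_0}=1$ from
now on.

\subsection{The error cone and a single mask}
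Consider the closed convex cone
\[
\K=\{Z\in\Herm:\ \tr(Z)\le0\ \text{ and }\ z^*Zz\ge0\text{ for all }z\perp x_0\}.
\]
Part (ii) below is a form of the geometric observation behind the square
root in \cite{HWZ,KKS}.

\begin{lemma}\label{le:cone}
\textup{(i)} Every $Z\in\K$ satisfies $\nuc Z\le2\fro Z$.

\textup{(ii)} If $X\succeq0$ and $\tr(X)\le1$, then $Z=X-X_0$ lies in $\K$
and $\fro Z^2\le2\ip{-X_0,Z}\le2$.
\end{lemma}

\begin{proof}
(i) Since $Z$ is positive semidefinite on a hyperplane, it has at most one
negative eigenvalue. Since $\tr(Z)\le0$, the positive eigenvalues sum to at
most $|\lambda_{\min}(Z)|$. Hence $\nuc Z\le2|\lambda_{\min}(Z)|\le2\fro Z$.

(ii) Clearly $Z\in\K$. As $\fro X\le\tr(X)\le1$, we have
$\fro Z^2\le2-2\ip{X_0,X}=2\ip{-X_0,Z}$. This is at most $2$ because
$\ip{X_0,X}\ge0$.
\end{proof}

To the $l$th mask we attach the seminorm
\[
N_l(Z)=\frac1{nM^2}\sum_{k=1}^n|a_{k,l}^*Za_{k,l}|,\qquad Z\in\Herm .
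\]
Apart from independence, the next lemma is all that we use about the masks.
The second moment identity in its proof goes back to \cite{CLS}.

\begin{lemma}\label{le:mask}
Let $\kappa=\nu^4/(240M^8)$. Then $N_l(Z)\le\nuc Z$ for all $Z\in\Herm$, and
$\E N_l(Z)\ge\kappa\nuc Z$ for each fixed $Z\in\K$.
\end{lemma}

\begin{proof}
By scaling, let $Z=\sum_j\lambda_jv_jv_j^*$ with orthonormal $v_j$ and
$\sum_j|\lambda_j|=1$. Parseval's identity gives
$N_l(v_jv_j^*)=\norm{D_l^*v_j}^2/M^2\le1$, so $N_l(Z)\le1$.

Now let $Z\in\K$, fix $k$, and write $a=a_{k,l}$ and $\xi=a^*Za$. The entries
$a_t$ of $a$ are independent copies of $d$ multiplied by constants of modulus
one. Therefore
$\E[\bar a_sa_t\bar a_{s'}a_{t'}]
=\nu^2(\delta_{st}\delta_{s't'}+\delta_{st'}\delta_{s't})$,
and Lemma \ref{le:cone}(i) gives
\[
\E\xi^2=\nu^2\bigl(\tr(Z)^2+\fro Z^2\bigr)\ge\nu^2/4 .
\]
For a unit vector $v$, expand $\E|a^*v|^6$ as a sum over six indices. By
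symmetry, a term vanishes unless its indices can be matched in equal pairs.
There are $15$ pairings, so
$\E|a^*v|^6\le15M^6(\sum_t|v(t)|^2)^3=15M^6$. By convexity,
$\E|\xi|^3\le\sum_j|\lambda_j|\,\E|a^*v_j|^6\le15M^6$. The Cauchy--Schwarz
inequality now yields $\E|\xi|\ge(\E\xi^2)^2/\E|\xi|^3\ge\kappa M^2$.
Averaging over $k$ finishes the proof.
\end{proof}

\subsection{Two classical inequalities}

\begin{proposition}[Azuma--Hoeffding \cite{Hoe}]\label{pr:azuma}
Let $\xi_1,\dots,\xi_L$ be random variables with values in $[0,2]$, adapted
to a filtration $(\mathcal F_l)$, with
$\E[\xi_l\mid\mathcal F_{l-1}]\ge\kappa>0$. Then $\sum_l\xi_l\ge\kappa L/2$
with probability at least $1-e^{-\kappa^2L/8}$.
\end{proposition}

\begin{proposition}[{Ball--Carlen--Lieb \cite[Theorem 1]{BCL}}]\label{pr:BCL}
For $1<p\le2$ and all $n\times n$ matrices $X,Y$,
\[
\sch X^2+(p-1)\sch Y^2\le
\Bigl(\frac{\sch{X+Y}^p+\sch{X-Y}^p}{2}\Bigr)^{2/p}.
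\]
\end{proposition}

We fix $p=1+1/\log_2n\in(1,2]$. Then $n^{1-1/p}\le n^{p-1}=2$, so
\begin{equation}\label{eq:equiv}
\fro Z\le\sch Z\le\nuc Z\le2\sch Z .
\end{equation}
Let $\sch U=\sch V=1$. Proposition \ref{pr:BCL} with $X=(U+V)/2$ and
$Y=(U-V)/2$, together with $\sqrt{1-s}\le1-s/2$ and \eqref{eq:equiv}, gives
\begin{equation}\label{eq:mid}
\Bigl\|\frac{U+V}2\Bigr\|_{S_p}\le1-\frac{p-1}8\sch{U-V}^2
\le1-\frac{\nuc{U-V}^2}{32\log_2n}.
\end{equation}

\section{Proof of Main Result}\label{sec:proof}
We first bound one fixed linear functional on the whole cone. The idea is as
follows. A new mask detects the current worst direction, because it is
independent of that direction. The next worst direction must largely avoid
this mask, so it has to move. By uniform convexity, each such move shrinks
the worst value by a definite factor.

\begin{lemma}\label{le:key}
Fix $R\in\Herm$ with $\fro R=1$, and let $L\ge1200\kappa^{-2}\log^2n$. With
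probability at least $1-e^{-\kappa^2L/8}$,
\begin{equation}\label{eq:key}
\ip{R,Z}\le\frac4{\kappa L}\sum_{l=1}^LN_l(Z)+\frac{\nuc Z}{4n}
\qquad\text{for all }Z\in\K .
\end{equation}
\end{lemma}

\begin{proof}
For $0\le l\le L$, define
\[
g_l(Z)=\ip{R,Z}-\frac4{\kappa L}\sum_{j=1}^lN_j(Z),\qquad
\rho_l=\max\{g_l(Z):Z\in\K,\ \sch Z=1\}.
\]
Each $g_l$ is concave and positively homogeneous, so $g_l(Z)\le\rho_l\sch Z$
on $\K$. Also $1\ge\rho_0\ge\dots\ge\rho_L$. Let $U_l$ be a maximizer that is
a measurable function of $d_1,\dots,d_l$, for instance the lexicographically
first one.

By \eqref{eq:equiv} we have $1\le\nuc{U_{l-1}}\le2$. By Lemma \ref{le:mask},
$N_l(U_{l-1})$ therefore lies in $[0,2]$ and has conditional mean at least
$\kappa$ given $d_1,\dots,d_{l-1}$. Proposition \ref{pr:azuma} shows that,
with probability at least $1-e^{-\kappa^2L/8}$,
\begin{equation}\label{eq:fresh}
\sum_{l=1}^LN_l(U_{l-1})\ge\frac{\kappa L}2 .
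\end{equation}

The rest is deterministic. Suppose that \eqref{eq:fresh} holds and
\eqref{eq:key} fails. Then $\rho_L>1/(4n)$. First,
$\frac4{\kappa L}N_l(U_l)=g_{l-1}(U_l)-\rho_l\le\rho_{l-1}-\rho_l$, and
summing over $l$ gives
\begin{equation}\label{eq:seen}
\sum_{l=1}^LN_l(U_l)\le\frac{\kappa L}4 .
\end{equation}
Second, put $\Delta_l=\nuc{U_l-U_{l-1}}$. The midpoint of $U_{l-1}$ and $U_l$
lies in $\K$, and $g_{l-1}(U_l)\ge\rho_l$. So concavity and \eqref{eq:mid}
give
\[
\frac{\rho_{l-1}+\rho_l}2\le g_{l-1}\Bigl(\frac{U_{l-1}+U_l}2\Bigr)
\le\rho_{l-1}\Bigl(1-\frac{\Delta_l^2}{32\log_2n}\Bigr).
\]
Thus $\Delta_l^2/(16\log_2n)\le1-\rho_l/\rho_{l-1}\le\log(\rho_{l-1}/\rho_l)$,
and summing over $l$ gives
\begin{equation}\label{eq:move}
\sum_{l=1}^L\Delta_l^2\le16\log_2n\cdot\log(4n)\le70\log^2n .
\end{equation}
Finally, $N_l(U_{l-1})\le N_l(U_l)+\Delta_l$ by Lemma \ref{le:mask}. Hence
\eqref{eq:fresh}--\eqref{eq:move} and Cauchy--Schwarz imply
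\[
\frac{\kappa L}4\le\sum_{l=1}^L\Delta_l\le\sqrt{70L}\,\log n .
\]
This forces $L\le1120\kappa^{-2}\log^2n$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:main}
Applying the lemma to every coordinate lets us absorb the last term of
\eqref{eq:key}.

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $C_0=1200\kappa^{-2}$. Extend $X_0$ to an orthonormal basis
$R_1=X_0,R_2,\dots,R_{n^2}$ of $\Herm$. With probability at least
$1-2n^2e^{-\kappa^2L/8}\ge1-e^{-\omega}$, inequality \eqref{eq:key} holds for
all the matrices $\pm R_j$. This event depends only on the masks, and we
assume that it occurs.

Let $Z=\hat X-X_0$. Since $X_0$ is feasible, $\tr(\hat X)\le1$ and
$\norm{\A(Z)}\le2\tau$. In particular $Z\in\K$. Put
$\mu=\max_j|\ip{R_j,Z}|$. Then $\nuc Z\le2\fro Z\le2n\mu$ by Lemma
\ref{le:cone}(i), so \eqref{eq:key} gives
\[
\mu\le\frac{4\|\A(Z)\|_1}{\kappa M^2nL}+\frac\mu2
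\le\frac{8\tau}{\kappa M^2\sqrt{nL}}+\frac\mu2 .
\]
By Lemma \ref{le:cone}(ii),
\[
\fro Z^2\le\min\{2,2\mu\}
\le\min\Bigl\{2,\ \frac{32}{\kappa M^2}\cdot\frac\tau{\sqrt{nL}}\Bigr\},
\]
which is \eqref{eq:main} with $C^2=32/(\kappa M^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:log}}
One of the two logarithms in \eqref{eq:move} comes from \eqref{eq:mid}. We
save it by using an entropy in place of the Schatten norm.

\begin{proof}[Proof of Theorem \ref{th:log}]
Put $\Lambda=\log(4n)$. By Section \ref{sec:main}, it suffices to prove the
conclusion of Lemma \ref{le:key} for $L>11520\kappa^{-2}\Lambda$.

For $W\succeq0$ with $\tr(W)\le1$, let $h(W)=\tr(W-W\log W)$. The function
$s-s\log s$ is concave and increasing on $[0,1]$, so $0\le h\le1+\log n$. We
recall the standard proof that $h$ is strongly concave. Let $W\succ0$ have
eigenvalues $\lambda_i$, and write $E\in\Herm$ in an eigenbasis of $W$. The
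formula for the derivative of a matrix function \cite[Theorem V.3.3]{Bha}
gives
\[
-\frac{d^2}{dt^2}h(W+tE)\Big|_{t=0}
=\sum_{i,j}|E_{ij}|^2\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}
\ge\sum_{i,j}\frac{2|E_{ij}|^2}{\lambda_i+\lambda_j}\ge\nuc E^2,
\]
where the quotient means $1/\lambda_i$ if $\lambda_i=\lambda_j$. The first
inequality compares the logarithmic and arithmetic means. The second is
Cauchy--Schwarz: we have $\nuc E=\ip{O,E}$ for some Hermitian unitary $O$, and
$\sum_{i,j}|O_{ij}|^2(\lambda_i+\lambda_j)/2=\tr(W)\le1$. By continuity, on
the whole domain of $h$,
\begin{equation}\label{eq:entropy}
h\Bigl(\frac{W+W'}2\Bigr)\ge\frac{h(W)+h(W')}2+\frac{\nuc{W-W'}^2}8 .
\end{equation}

Let $P=I-X_0$ and $\B=\{Z\in\K:\nuc Z\le1\}$. For $Z\in\B$ we have
$PZP\succeq0$ and $\tr(PZP)\le1$, so we may define
\[
\Phi(Z)=h(PZP)-\tfrac12\fro Z^2\in[-\Lambda,\Lambda].
\]
For any $E\in\Herm$, the difference $E-PEP=X_0E+PEX_0$ is a sum of two
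matrices of rank at most one. Hence
$\nuc E^2\le(\nuc{PEP}+2\fro E)^2\le5(\nuc{PEP}^2+\fro E^2)$. With
\eqref{eq:entropy} and the parallelogram law, this gives
\begin{equation}\label{eq:mid2}
\Phi\Bigl(\frac{U+V}2\Bigr)\ge\frac{\Phi(U)+\Phi(V)}2+\frac{\nuc{U-V}^2}{40},
\qquad U,V\in\B .
\end{equation}

Keep the functions $g_l$ from Lemma \ref{le:key}, and set
\[
\Psi_l=6\Lambda g_l+\log g_l+\Phi,\qquad\psi_l=\max_\B\Psi_l,
\]
with $\Psi_l=-\infty$ wherever $g_l\le0$. If $Z\in\B$ and $g_l(Z)>0$, then
$\Psi_l(tZ)$ is nondecreasing for $t\in(0,1]$, because $tg_l(Z)$, $h(tPZP)$
and $\log t-t^2\fro Z^2/2$ all are. So we can choose a maximizer $U_l$ with
$\nuc{U_l}=1$, measurable in $d_1,\dots,d_l$. As before, \eqref{eq:fresh}
holds with probability at least $1-e^{-\kappa^2L/8}$.

Suppose that \eqref{eq:fresh} holds and \eqref{eq:key} fails. Then
$g_L>1/(4n)$ somewhere on $\B$, so
$-2\Lambda\le\psi_L\le\dots\le\psi_0\le7\Lambda$. Let
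$\Delta_l=\nuc{U_l-U_{l-1}}$. The value of $\Psi_{l-1}$ at the midpoint of
$U_{l-1}$ and $U_l$ is at most $\psi_{l-1}$. Since
$6\Lambda g_{l-1}+\log g_{l-1}$ is concave, \eqref{eq:mid2} gives
\[
\psi_{l-1}\ge\Psi_{l-1}(U_l)+\frac{\Delta_l^2}{20}
\ge\psi_l+\frac{24\Lambda}{\kappa L}N_l(U_l)+\frac{\Delta_l^2}{20}.
\]
Summing over $l$, we get $\sum_lN_l(U_l)\le3\kappa L/8$ and
$\sum_l\Delta_l^2\le180\Lambda$. As in Lemma \ref{le:key}, it follows that
$\kappa L/8\le\sum_l\Delta_l\le\sqrt{180\Lambda L}$. This forces
$L\le11520\kappa^{-2}\Lambda$, a contradiction.
\end{proof}

\section{Discussions}\label{sec:disc}
The measurement model enters the proofs only through Lemma \ref{le:mask}. The
same argument therefore applies to any independent blocks of measurements
whose seminorms satisfy the two bounds of that lemma, whatever the dependence
inside a block.

The square root in \eqref{eq:main} appears only in the last step. The proof
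shows that every coordinate of $\hat X-X_0$ in the fixed basis $(R_j)$ is
$O(\tau/\sqrt{nL})$. Soltanolkotabi's conjecture asks for this rate in the
Frobenius norm. We do not prove that here; \cite{CJWX} obtains it up to a
factor $\log^2(2n)$.

\end{document}
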